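# THE CLOSURE OF THE EFFICIENT SET IN THE POINTWISE MINIMIZATION OF THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the vector optimization problem of minimizing a norm of $\nabla y$, regarded as an element of $L^p(\Omega)$ with the pointwise order, among Sobolev maps $y:\Omega\to\mathbb R^m$ with given boundary values. Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain. The norm is arbitrary for $m=1$, and satisfies an invariance and a strict monotonicity condition for $m>1$. We determine the closure of the efficient set in two cases. If $1<p\le n-1$, it consists of all admissible maps with values in the closed convex hull of the boundary data. If $m=1$, $p>n-1$ and $p\ge2$, it consists of the admissible functions that obey the maximum and minimum principles on almost every finite union of boxes; for $p\ge n$ these are the admissible Lebesgue monotone functions. In both cases a Baire typical element of the closure is efficient, and the closure is exactly the set of weak limits of weighted-sum solutions. In the same two cases we obtain the norm closure of the set of solutions to the weighted $p$-Laplace Dirichlet problem over all smooth positive weights.

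*Key words and phrases:* vector optimization, efficient solution, scalarization, monotone Sobolev function, control in coefficients.

*2020 Mathematics Subject Classification.* Primary 90C29, 49J45. Secondary 46E35, 35J92.

## 1. INTRODUCTION

This paper describes the closure of the set of efficient solutions to the problem

$$\text{minimize } I(y)=N(\nabla y)\in L^p(\Omega)\text{ in the pointwise order},\qquad y\in g+W^{1,p}_0(\Omega;\mathbb R^m), \tag{1.1}$$

where $N$ is a norm. This objective, with $N(\nabla y)=\sum_i|\partial_iy|$, was proposed by Kogut, Manzo & Nechay [11, Section 8] as the model case of their theory for ordering cones with empty interior. They study the existence of efficient solutions and their approximation by weighted sums with a fixed weight. They also point out [11, Remark 7.6] that limits taken with varying weights may fail to be solutions, even in a generalized sense. Two questions remain: which functions are efficient, and which functions can weighted sums reach?

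We answer the first question up to closure, and the second exactly, in the ranges stated below. We keep the objective, the cone and the solution concepts of [11]. In place of its boundary-controlled state equation and its state constraint, we admit every function with the given boundary values.

An efficient solution cannot have a local peak, since cutting the peak off decreases the gradient. One might expect limits of efficient solutions to inherit this property. Whether they do depends on $p$. Take the unit ball in $\mathbb R^3$ and $g=x_1$. For $p>2$, no continuous function with a strict local maximum is such a limit. For $p=2$, *every* admissible function with $|y|\le1$ is a norm limit of efficient solutions, and a typical such function is itself efficient.

Our main result, Theorem 7.2, holds on bounded Lipschitz domains, for arbitrary Sobolev boundary data, and for the norms in (A2) below, which include all norms when $m=1$.

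* If $1<p\le n-1$, the closure of the efficient set consists of the admissible maps with values in the closed convex hull of the boundary data.
* If $m=1$, $p>n-1$ and $p\ge2$, it consists of the admissible essentially monotone functions of Definition 2.3. For $p\ge n$ essential monotonicity is Lebesgue monotonicity. For $n-1<p<n$ it allows certain peaks.

In both cases the efficient solutions contain a dense $G_\delta$ subset of the closure, and the closure is the set of weak limits of weighted-sum solutions. For scalar functions this covers every $n\ge2$ and the whole range $p\ge2$ used in [11]. The first case rests on a fact of independent interest (Theorem 4.2): for $p\le n-1$ and a typical Sobolev map $y$, every map with pointwise smaller gradient is a $1$-Lipschitz function of $y$.

We now discuss related work. Theorems of Arrow–Barankin–Blackwell type (see [2, 10]) approximate efficient points by weighted-sum solutions, but do not identify either set. Our scalarization step is of this type. A pointwise notion of minimality for maps appears in the metric-minimizing surfaces of Petrunin & Stadler [16]. Monotone functions and the cutting of peaks go back to Lebesgue [12], and the Sobolev version is due to Manfredi [13]. Ntalampekos [15] and Zhong [17] approximate continuous monotone functions by more regular monotone ones, which are not required to be efficient or to solve a weighted equation.

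Briane, Milton & Treibergs [6] asked which gradients solve $\operatorname{div}(\sigma\nabla y)=0$ for some $\sigma>0$. They gave criteria for regular non-vanishing gradients and examples of non-realizable ones; see also [4]. Corollary 8.1 settles the approximate form of this question, with fixed boundary data, in every dimension $n\ge2$.

Our use of thin wires is inspired by homogenization theory. Fibres produce nonlocal effects [3], and Camar-Eddine & Seppecher [7] used them to identify the $L^2$ Mosco closure of the quadratic diffusion functionals for $n\ge3$. The exponent $n-1$ is known there as a threshold for locality [5]. Those results concern limits of energies. Ours give norm approximation of a prescribed function, include the converse statement above the threshold, and describe the efficient solutions themselves.

The paper is organized as follows. Sections 2 and 3 contain the definitions and the elementary necessary conditions. Section 4 treats $p\le n-1$. In Section 5 we show that, for $p\ge 2$, every scalar function without peaks is a limit of efficient solutions. Section 6 computes the closure of this class for $p>n-1$. Section 7 deals with scalarization and contains the main theorem. Section 8 applies it to control in coefficients.

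## 2. PROBLEM SETTING AND NOTATION

The following assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with Lipschitz boundary, $1<p<\infty$, and $g\in Y:=W^{1,p}(\Omega;\mathbb R^m)$.

**(A2)** $N$ is a norm on $\mathbb R^{m\times n}$. We have $N(O\xi)=N(\xi)$ for every orthogonal $m\times m$ matrix $O$, and $N(\Pi\xi)<N(\xi)$ whenever $\Pi$ is an orthogonal projection of $\mathbb R^m$ with $\Pi\xi\ne\xi$.

For $m=1$, every norm satisfies (A2). For any $m$, so do the norms $N_r(\nabla y)=(\sum_i|\partial_iy|^r)^{1/r}$, $1\le r<\infty$.

Put $\Xi=g+W_0^{1,p}(\Omega;\mathbb R^m)$ and $I(y)=N(\nabla y)$. Let $\Lambda$ be the cone of nonnegative functions in $L^p(\Omega)$, and let $\Lambda^\sharp=\{\lambda\in L^{p'}(\Omega):\lambda>0\text{ a.e.}\}$, where $p'=p/(p-1)$. For $y\in\Xi$ set

$$S(y)=\{z\in\Xi: I(z)\le I(y)\text{ a.e.}\}.$$

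Topological terms refer to the norm of $Y$ unless we say otherwise.

**Definition 2.1.** An element $y\in\Xi$ is *efficient* if $I(z)=I(y)$ for all $z\in S(y)$, and *strictly efficient* if $S(y)=\{y\}$. It is a *weighted-sum solution* if it minimizes $\int_\Omega\lambda I(z)\,dx$ over $z\in\Xi$ for some $\lambda\in\Lambda^\sharp$.

We denote these three sets by $\mathrm{Eff}$, $\mathrm{Str}$ and $\mathrm{WS}$. Clearly $\mathrm{Str}\cup\mathrm{WS}\subset\mathrm{Eff}$.

We extend elements of $Y$ to compactly supported Sobolev maps on $\mathbb R^n$ and use precise representatives. These are defined $\mathcal H^{n-1}$-a.e. and agree with the trace on $\partial\Omega$. Elements of $W_0^{1,p}(\Omega)$ are extended by zero. By (A1), they are exactly the functions in $W^{1,p}(\mathbb R^n)$ that vanish a.e. outside $\Omega$. Essential bounds over boundaries and hyperplanes refer to $\mathcal H^{n-1}$.

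**Definition 2.2.** Let $K_g\subset\mathbb R^m$ be the closed convex hull of the essential range of $g|_{\partial\Omega}$. We set
$$\mathcal C=\{y\in\Xi:\ y\in K_g\text{ a.e. in }\Omega\}.$$

The set $\mathcal C$ is closed and convex. It contains the composition of $g$ with the nearest point projection onto $K_g$.

**Definition 2.3.** A function $y\in W^{1,p}(\Omega)$ is *essentially monotone* if there is a null set $Z\subset\mathbb R$ such that

$$\operatorname*{ess\,inf}_{\partial(P\cap\Omega)}y\ \le\ y\ \le\ \operatorname*{ess\,sup}_{\partial(P\cap\Omega)}y\qquad\text{a.e. in }P\cap\Omega \tag{2.1}$$

for every finite union $P$ of boxes $\prod_i[\alpha_i,\beta_i]$ with $\alpha_i<\beta_i$ and $\alpha_i,\beta_i\notin Z$. For $m=1$, we denote by $\mathcal M$ the set of essentially monotone elements of $\Xi$.

Discarding a null family of surfaces is familiar from condition (INV) of Müller & Spector [14]. Recall also that $y$ is *Lebesgue monotone* if it is continuous in $\Omega$ and no component of a set $\{y>t\}$ or $\{y<t\}$ is relatively compact in $\Omega$.

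## 3. PRELIMINARIES

**Lemma 3.1.** *If $z_k\rightharpoonup z$ in $Y$, $\zeta_k\rightharpoonup\zeta$ in $L^p(\Omega)$ and $I(z_k)\le\zeta_k$, then $I(z)\le\zeta$.*

*Proof.* The set $\{(z,\zeta):I(z)\le\zeta\}$ is convex and closed, hence weakly closed. ∎

**Remark 3.2.** By Lemma 3.1 and the Poincaré inequality, the convex set $I(\Xi)+\Lambda$ is closed. It therefore contains the weak closure of $I(\Xi)$, so this closure has the same minimal elements as $I(\Xi)$. Moreover, if $y_k\rightharpoonup y$ in $\Xi$ and $I(y_k)$ converges weakly to a minimal element $\zeta$, then Lemma 3.1 gives $I(y)=\zeta$. Thus, for (1.1), both the $\Lambda_w$-efficient and the generalized $\Lambda_w$-solutions of [11] coincide with $\mathrm{Eff}$.

**Lemma 3.3.** *The function $\delta(w)=\sup_{z\in S(w)}\|z-w\|_{L^p}$ is upper semicontinuous on $\Xi$. In particular, $\mathrm{Str}=\{\delta=0\}$ is a $G_\delta$ set.*

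*Proof.* Let $w_k\to w$ and $z_k\in S(w_k)$. The sequence $z_k$ is bounded in $Y$. A subsequence converges weakly in $Y$ and strongly in $L^p$, and its limit lies in $S(w)$ by Lemma 3.1. ∎

**Definition 3.4.** A *peak* of $y\in W^{1,p}(\Omega)$ is a nonzero function $f\in W^{1,p}_0(\Omega)$ of the form $f=(y-t)_+\mathbf 1_E$, where $t\in\mathbb R$ and $E\subset\Omega$ is measurable. For $m=1$, we denote by $\mathcal P$ the set of $y\in\Xi$ such that neither $y$ nor $-y$ has a peak.

For a peak we may take $E=\{f>0\}$, and then $\nabla f=\mathbf 1_E\nabla y$. We shall often use the following fact: if $E\subset\Omega$ has finite perimeter in $\mathbb R^n$, then

$$y\le t\quad |D\mathbf 1_E|\text{-a.e.}\quad\Longrightarrow\quad (y-t)_+\mathbf 1_E\in W_0^{1,p}(\Omega). \tag{3.1}$$

This follows from the product rule $D(u\mathbf 1_E)=\mathbf 1_E\nabla u\,dx+u\,D\mathbf 1_E$ (see [1, Section 3.10]), applied to $u=\min\{(y-t)_+,k\}$ with $k\to\infty$.

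**Lemma 3.5.** *If $y\in\mathrm{Eff}$, then $e\cdot y$ has no peak for any unit vector $e\in\mathbb R^m$. Consequently $\mathrm{Eff}\subset\mathcal C$, and $\mathrm{Eff}\subset\mathcal P$ when $m=1$.*

*Proof.* Let $f$ be a peak of $e\cdot y$, and put $z=y-fe\in\Xi$. On $\{f>0\}$ we have $\nabla z=\Pi\nabla y$, where $\Pi$ projects onto $e^\perp$. Elsewhere $\nabla z=\nabla y$. By (A2), $I(z)\le I(y)$, with strict inequality where $\nabla f\neq0$. This contradicts efficiency.

The set $K_g$ is an intersection of at most countably many half-spaces $\{a:e\cdot a\le t\}$. For each of them, $(e\cdot y-t)_+$ belongs to $W^{1,p}_0(\Omega)$ and hence vanishes. So $y\in\mathcal C$. ∎

## 4. RIGID MAPS AND THE CASE $p\le n-1$

**Definition 4.1.** A map $y\in Y$ is *rigid* if every $z\in Y$ with $I(z)\le I(y)$ has the form $z=T\circ y$ for a $1$-Lipschitz map $T:\mathbb R^m\to\mathbb R^m$.

No boundary condition is imposed on $z$ here.

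**Theorem 4.2.** *Let $1<p\le n-1$, and let $X=Y$ or $X=\mathcal C$. Then the rigid elements of $X$ form a dense $G_\delta$ subset of $X$.*

*Proof.* Note that $n\ge3$. Put

$$\Phi(y,z)=\int_\Omega\!\int_\Omega\min\big\{1,\big(|z(x)-z(x')|-|y(x)-y(x')|\big)_+\big\}\,dx\,dx',$$
$$\omega(y)=\sup\{\Phi(y,z):z\in Y,\ I(z)\le I(y)\}.$$

In the supremum we may assume that $z$ has mean zero. The proof of Lemma 3.3 then shows that $\omega$ is upper semicontinuous. If $\Phi(y,z)=0$, then $|z(x)-z(x')|\le|y(x)-y(x')|$ for all common Lebesgue points $x,x'$, and Kirszbraun's theorem gives $z=T\circ y$ with $T$ $1$-Lipschitz. So $y$ is rigid if and only if $\omega(y)=0$. By Baire's theorem it suffices to prove that $\{\omega<\varepsilon\}\cap X$ is dense in $X$ for each $\varepsilon>0$.

*Step 1. The perturbation.* Choose a connected smooth open set $\Omega'\Subset\Omega$ with $2|\Omega||\Omega\setminus\Omega'|<\varepsilon/2$. The elements of $X$ that are smooth near $\overline{\Omega'}$ are dense in $X$: mollify, glue with a cut-off function, and use the convexity of $K_g$. Fix such a $y$. There is $L$ such that every $z$ with $I(z)\le I(y)$, including $y$ itself, is $L$-Lipschitz on $\Omega'$. Fix $\ell>0$ with $6L\ell|\Omega|^2<\varepsilon/2$.

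Let $\{x_1,\dots,x_J\}\subset\Omega'$ be $\ell$-dense in $\Omega'$, and put $a_j=y(x_j)$. Since $n\geq3$, finitely many segments do not disconnect $\Omega'$. So we can choose successively pairwise disjoint sets $\Gamma_1,\dots,\Gamma_J\subset\Omega'$, each of which is a connected finite union of closed segments and is $\ell$-dense in $\Omega'$.

By (A2), $N(a\otimes\eta)=|a|N_0(\eta)$ for a norm $N_0$ on $\mathbb R^n$. Let $\|\cdot\|$ be its dual norm. For a unit vector $e\in\mathbb R^m$ we have $N_0(\xi^Te)=N(ee^T\xi)\le N(\xi)$. Hence

$$|\xi v|\le N(\xi)\|v\|\qquad(\xi\in\mathbb R^{m\times n},\ v\in\mathbb R^n). \tag{4.1}$$

Let $d_j$ be the distance to $\Gamma_j$ in the norm $\|\cdot\|$, so that $N_0(\nabla d_j)\le1$. For small $r$, take a nonincreasing $C^1$ function $\phi_r$ equal to $1$ on $[0,r^2]$ and to $0$ on $[r,\infty)$, with $|\phi_r'(s)|\le2/(s|\log r|)$. Define

$$w_r=y+\sum_j\phi_r(d_j)(a_j-y).$$

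For small $r$ the terms of the sum have disjoint compact supports in $\Omega'$. Hence $w_r\in X$ and

$$I(w_r)\le I(y)+\sum_j|\phi_r'(d_j)|\,|a_j-y|. \tag{4.2}$$

Since $|\{d_j<s\}|\le Cs^{n-1}$ for small $s$, we have $\int|\phi_r'(d_j)|^{n-1}dx\le C|\log r|^{2-n}\to0$. As $p\le n-1$, it follows that $w_r\to y$ in $Y$.

*Step 2. The competitors.* Let $r\to0$ along a sequence, and let $z_r$ have mean zero and satisfy $I(z_r)\le I(w_r)$. Passing to a subsequence, $z_r\rightharpoonup z$ in $Y$ with $I(z)\le I(y)$. Each $z_r$ is Lipschitz on $\Omega'$. On $\Omega'\setminus\bigcup_j\Gamma_j$ the local Lipschitz bounds are uniform for small $r$, so $z_r\to z$ pointwise there. On the connected open set $\{d_j<r^2\}$ we have $I(w_r)=0$, so $z_r$ equals a constant $c_{j,r}$ on it.

Near all but finitely many of its points, $\Gamma_j$ coincides with a line. Let $x$ be such a point. Choose $v$ with $\|v\|=1$ such that $x+v$ has $\|\cdot\|$-distance $1$ from that line. For some $s_0>0$, we then have $d_j(x+sv)=s$ for $0\le s\le s_0$, and the segment $[x,x+s_0v]$ lies in $\Omega'$ and misses the other $\Gamma_i$.

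The right-hand side of (4.2) is continuous on $\Omega'$. By mollification and (4.1), it bounds the increments of $z_r$ along every segment in $\Omega'$. For fixed $s\in(0,s_0]$ and small $r$ we get

$$|z_r(x+sv)-c_{j,r}|\le Cs+\int_0^r|\phi_r'(t)|\,|a_j-y(x+tv)|\,dt\le|a_j-y(x)|+C(s+r),$$

with $C$ independent of $r$ and $s$. In particular, we may assume that $c_{j,r}\to c_j$ for each $j$. Letting $r\to0$ and then $s\to0$, we obtain $|z(x)-c_j|\le|y(x)-a_j|$. By continuity this holds on all of $\Gamma_j$. Since $\Gamma_j$ is $\ell$-dense,

$$|z-c_j|\le|y-a_j|+2L\ell\quad\text{on }\Omega',\qquad j=1,\dots,J.$$

Given $x,x'\in\Omega'$, choose $j$ with $|y(x')-a_j|\le L\ell$. Then

$$|z(x)-z(x')|\le|y(x)-a_j|+|y(x')-a_j|+4L\ell\le|y(x)-y(x')|+6L\ell.$$

Therefore $\lim\Phi(w_r,z_r)=\Phi(y,z)\le6L\ell|\Omega|^2+2|\Omega||\Omega\setminus\Omega'|<\varepsilon$. This proves that $\limsup_{r\to0}\omega(w_r)<\varepsilon$. ∎

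**Corollary 4.3.** *If $1<p\le n-1$, then $\mathrm{Str}$ is a dense $G_\delta$ subset of $\mathcal C$.*

*Proof.* Let $y\in\mathcal C$ be rigid and let $z=T\circ y\in S(y)$. Taking traces gives $T\circ g=g$ on $\partial\Omega$. The fixed point set of a $1$-Lipschitz map of Euclidean space is closed and convex, so it contains $K_g$. Hence $z=y$. Now apply Theorem 4.2 and Lemmas 3.3 and 3.5. ∎

## 5. FUNCTIONS WITHOUT PEAKS

In this section $m=1$ and $p\ge2$. The latter condition allows us to use the distributional identity

$$\operatorname{curl}(u\nabla v)=\nabla u\wedge\nabla v,\qquad u,v\in W^{1,2}_{\rm loc}. \tag{5.1}$$

We first show that an element of $\mathcal P$ cannot be improved by a competitor with parallel gradient. We then show that a small perturbation forces competitors to have parallel gradients in the limit.

**Lemma 5.1.** *Let $y\in\mathcal P$ and $f\in W_0^{1,p}(\Omega)$. If $\nabla f=h\nabla y$ for a measurable function $h\ge0$, then $f=0$.*

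*Proof.* Suppose that $f\ne0$. Changing the signs of $f$, $y$ and $g$ if necessary, we may assume that $f_+\ne0$.

*Step 1. Choice of a level.* Call $x$ *regular* if $f$ and $y$ are approximately differentiable at $x$, $\nabla y(x)\ne0$, and $\nabla f(x)$ is a positive multiple of $\nabla y(x)$. By the coarea formula [1, Theorem 3.40], for a.e. $s>0$ the set $E_s=\{f>s\}$ has finite perimeter, and $|D\mathbf 1_{E_s}|$-a.e. point is regular and satisfies $f=s$.

For $\psi\in C_c^1(\mathbb R)$ and $\theta\in C_c(0,\infty)$, the field $\psi(y)\theta(f)\nabla f$ is curl-free in $\mathbb R^n$ by (5.1). By the coarea formula it equals $\int\theta(s)\,\psi(y)D\mathbf 1_{E_s}\,ds$. Using countably many $\psi$ and countably many test functions, we conclude that, for a.e. $s>0$, all the measures $\psi(y)D\mathbf 1_{E_s}$ are curl-free. This extends to bounded Borel $\psi$ by approximation.

Fix such an $s$ with $|E_s|>0$, and write $E=E_s$. Define a finite nonzero measure on $\mathbb R$ by $\mu(J)=|D\mathbf 1_E|(y^{-1}(J))$.

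*Step 2. The measure $\mu$ is purely atomic.* For each Borel set $J$ there is a unique compactly supported $q_J\in BV(\mathbb R^n)$ with $Dq_J=\mathbf 1_J(y)D\mathbf 1_E$. This derivative has no diffuse part, and its jumps have size one. The chain rule [1, Theorem 3.96] gives $D\sin^2(\pi q_J)=0$, so $q_J$ is integer-valued. By the Sobolev inequality,

$$|\{q_J\ne0\}|\le C\mu(J)^{n/(n-1)}. \tag{5.2}$$

Let $J_0$ be the complement of the set of atoms. Split it into $k$ sets of equal $\mu$-measure. Since $q_J$ is additive in $J$, (5.2) gives $|\{q_{J_0}\ne0\}|\le Ck^{-1/(n-1)}$ for all $k$. Hence $q_{J_0}=0$ and $\mu(J_0)=0$.

*Step 3. Construction of a peak.* Suppose that $\mu$ has finitely many atoms, and let $t$ be the largest. By (3.1), $(y-t)_+\mathbf 1_E\in W_0^{1,p}(\Omega)$. There is a regular point at which $f=s$ and $y=t$. The set $\{f>s\}\cap\{y>t\}$ has density $1/2$ at that point. So $(y-t)_+\mathbf 1_E$ is a peak, a contradiction.

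Suppose that $\mu$ has infinitely many atoms. The set $\mathbb R^n\setminus\overline\Omega$ has finitely many components, and each $q_J$ is constant on each of them. By (5.2), for an atom $t$ of sufficiently small mass, $q=q_{\{t\}}$ vanishes a.e. outside $\Omega$. Put $E'=\{q\ne0\}$. Since $\mathbf 1_{E'}=\min\{|q|,1\}$, the nonzero measure $|D\mathbf 1_{E'}|\le|Dq|$ is concentrated on regular points where $y=t$. By (3.1), both $(y-t)_+\mathbf 1_{E'}$ and $(t-y)_+\mathbf 1_{E'}$ lie in $W^{1,p}_0(\Omega)$. At some regular point with $y=t$ the set $E'$ has density $1/2$, while $\{y=t\}$ has density $0$. So one of these two functions is nonzero, again a contradiction. ∎

**Lemma 5.2.** *For each $y\in\mathcal P$ there are $w_k\in\Xi$ such that $w_k\to y$ and $\sup_{z\in S(w_k)}\|z-y\|_{L^p}\to0$.*

*Proof.* Let $\Omega_k\Subset\Omega$ be open sets increasing to $\Omega$, and let $\chi_k\in C_c^\infty(\Omega)$ equal $1$ on $\Omega_k$. For $\theta_k\in(0,1)$ put

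$$J_k=\bigcup_{i\in\mathbb Z}\Big(\frac ik,\frac{i+\theta_k}k\Big),\qquad \phi_k(t)=\int_0^t\mathbf 1_{J_k}(s)\,ds,\qquad w_k=y-\chi_k\phi_k(y).$$

By dominated convergence we can choose $\theta_k$ so small that $\|w_k-y\|_Y<1/k$.

Let $z_k\in S(w_k)$. It suffices to show that every weak cluster point $z$ of this sequence equals $y$. Put $u_k=\phi_k(y)/\theta_k$, so that $|u_k-y|\le1/k$. In $\Omega_k$ we have $\nabla z_k=0$ a.e. on $\{y\in J_k\}$, and $\nabla u_k=0$ a.e. on $\{y\notin J_k\}$. By (5.1), $u_k\nabla z_k$ is curl-free in $\Omega_k$. Passing to the limit, $y\nabla z$ is curl-free in $\Omega$, that is, $\nabla y\wedge\nabla z=0$.

Lemma 3.1 gives $I(z)\le I(y)$. Hence $\nabla z=h\nabla y$ with $|h|\le1$. Lemma 5.1, applied to $f=y-z$, yields $z=y$. ∎

Next we need a form of Lebesgue's peak-cutting procedure that respects certain constraints.

**Definition 5.3.** A measurable set $W\subset\Omega$ is *anchored* if every $f\in W^{1,p}_0(\Omega)$ that takes only the values $0$ and $1$ a.e. on $W$ vanishes a.e. on $W$.

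**Lemma 5.4.** *Let $v\in\Xi$ satisfy a finite, possibly empty, family of constraints of the form "$v\ge t_i$ on $W_i$" or "$v\le t_i$ on $W_i$", where each $W_i$ is anchored. Then there is $z\in\mathcal P$ that satisfies the same constraints and has $\nabla z=h\nabla v$ with $0\le h\le1$.*

*Proof.* The elements $z\in\Xi$ that satisfy the constraints and have $\nabla z(x)\in[0,\nabla v(x)]$ a.e. form a nonempty, bounded, closed, convex set. Let $z$ minimize $\|\nabla z\|_{L^p}$ on it.

Suppose that $f=(z-t)_+\mathbf 1_E$ is a peak, with $E=\{f>0\}$. Then $\nabla(z-f)=\mathbf 1_{\Omega\setminus E}\nabla z$ has strictly smaller norm. Since $\min\{z,t\}\le z-f\le z$, the function $z-f$ satisfies all the upper constraints, and the lower ones with $t_i\le t$. For a lower constraint with $t_i>t$, the function $\min\{f/(t_i-t),1\}$ takes only the values $0$ and $1$ on $W_i$. Hence $f=0$ on $W_i$, and this constraint is preserved too. This contradicts minimality. Peaks of $-z$ are excluded in the same way. ∎

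We record a consequence of the uniform convexity of $L^p$. For sequences in $\Xi$,

$$v_k\to y\text{ in }Y,\quad z_k\to y\text{ in }L^p_{\rm loc}(\Omega),\quad|\nabla z_k|\le|\nabla v_k|\qquad\Longrightarrow\qquad z_k\to y\text{ in }Y. \tag{5.3}$$

Indeed, $\nabla z_k\rightharpoonup\nabla y$ and $\limsup\|\nabla z_k\|_{L^p}\le\|\nabla y\|_{L^p}$.

**Theorem 5.5.** *If $m=1$ and $p\ge2$, then $\mathrm{Str}$ is a dense $G_\delta$ subset of $\overline{\mathcal P}$.*

*Proof.* Let $y\in\mathcal P$, and take $w_k$ from Lemma 5.2. Lemma 5.4, without constraints, gives $z_k\in\mathcal P\cap S(w_k)$ with $|\nabla z_k|\le|\nabla w_k|$. By Lemma 5.2 and (5.3), $z_k\to y$. Since $S(z_k)\subset S(w_k)$, we also have $\delta(z_k)\to0$. Thus each set $\{\delta<\varepsilon\}\cap\overline{\mathcal P}$ is dense in $\overline{\mathcal P}$, and it is relatively open by Lemma 3.3. Baire's theorem and Lemma 3.5 complete the proof. ∎

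## 6. ESSENTIALLY MONOTONE FUNCTIONS AND THE CASE $p>n-1$

In this section $m=1$ and $p>n-1$. On an $(n-1)$-dimensional cube $F$ of side $\ell$, Morrey's inequality reads

$$\|u\|^p_{L^\infty(F)}\le C\ell^{\,p-n+1}\int_F\big(|\nabla u|^p+\ell^{-p}|u|^p\big)\,d\mathcal H^{n-1}. \tag{6.1}$$

**Lemma 6.1.** *The set $\mathcal M$ contains $\mathcal P$ and is sequentially weakly closed.*

*Proof.* The inclusion follows from (3.1) with $E=P\cap\Omega$.

Let $y_k\in\mathcal M$ and $y_k\rightharpoonup y$. The functions $u_k=y_k-y$ are bounded in $W_0^{1,p}(\Omega)$ and tend to zero in $L^p$. Integrating (6.1), we find that for every $\ell>0$

$$\limsup_{k\to\infty}\int_{\mathbb R}\|u_k\|^p_{L^\infty(\{x_i=s\})}\,ds\le C\ell^{\,p-n+1}.$$

So this limit is zero. Along a subsequence, $u_k\to0$ in $L^\infty$ on almost every coordinate hyperplane. Also $u_k=0$ on $\partial\Omega$. Since $\partial(P\cap\Omega)\subset(\partial P\cap\Omega)\cup(P\cap\partial\Omega)$, we can pass to the limit in (2.1) after discarding a countable union of null sets. ∎

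**Lemma 6.2.** *If $p\ge n$, then $\mathcal M=\mathcal P$, and this set consists of the Lebesgue monotone elements of $\Xi$.*

*Proof.* Let $y\in\mathcal M$. We use Lebesgue's oscillation argument. For concentric cubes $Q_r\subset Q_R\subset\Omega$ of sides $r<R$, (2.1) and Morrey's inequality on $\partial Q_r$ give

$$\Big(\operatorname*{ess\,osc}_{Q_r}y\Big)^n\le Cr\int_{\partial Q_r}|\nabla y|^n\,d\mathcal H^{n-1}\quad\text{for a.e. }r.$$

Dividing by $r$ and integrating, we bound the left-hand side by $C\|\nabla y\|_{L^n}^n/\log(R/r)$. Hence $y$ is continuous in $\Omega$.

Suppose that a component $U$ of $\{y>t\}$ is relatively compact in $\Omega$, and choose $t<t'<\max_{\overline U}y$. The compact set $U\cap\{y\ge t'\}$ lies in the interior of a set $P\subset U$ allowed in Definition 2.3. This contradicts (2.1). The same applies to $-y$, so $y$ is Lebesgue monotone.

Now let $y\in\Xi$ be Lebesgue monotone, and suppose that $f=(y-t)_+\mathbf 1_E$ is a peak. Choose $t'>t$ with $|E\cap\{y>t'\}|>0$. The Sobolev function $f_1=\min\{f/(t'-t),1\}$ takes only the values $0$ and $1$ on the open set $\{y>t'\}$. So $f_1=1$ on some component $U$ of that set, and $\overline U$ contains a point $b\in\partial\Omega$. Every small sphere $\partial B(b,r)$ meets both $U$ and $\mathbb R^n\setminus\overline\Omega$. Morrey's inequality gives $\int_{\partial B(b,r)}|\nabla f_1|^n\,d\mathcal H^{n-1}\ge c/r$ for a.e. small $r$, contradicting $\nabla f_1\in L^n$. The same applies to $-y$. Hence $y\in\mathcal P\subset\mathcal M$. ∎

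For $p<n$ the two classes can differ.

**Example 6.3.** Let $n-1<p<n$, let $\Omega$ be the unit ball, and let $y=g=x_1+x_1^2/|x|^2$. By (3.1), $y_+\mathbf 1_{\{x_1<0\}}$ is a peak, so $y\notin\mathcal P$. On the other hand, $y$ has no critical points in $\mathbb R^n\setminus\{0\}$. Its cluster values at $0$ lie in $[0,1]$, and it takes values above $1$ and below $0$ arbitrarily close to $0$. So (2.1) holds whenever $0\notin\partial P$, and $y\in\mathcal M$.

To approximate such a function by elements of $\mathcal P$, one must open its point contacts. Upper and lower level sets have to be connected at the same time, which is possible for $n\ge3$.

**Lemma 6.4.** *If $n\ge3$ and $n-1<p<n$, then $\mathcal M=\overline{\mathcal P}$.*

*Proof.* By Lemma 6.1 it suffices to approximate a given $y\in\mathcal M$. Fix $\varepsilon>0$. We carry out a construction at a small scale $\ell$. The constants $c,C>0$ do not depend on $\ell$, and limits refer to $\ell\to0$. Write
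$$[u]=\|\nabla u\|_{L^p(\mathbb R^n)}+\ell^{-1}\|u\|_{L^p(\mathbb R^n)}.$$

The Lipschitz property of $\Omega$ gives constants $K,\kappa>0$ with the following property for small $\ell$. If $\nu,\nu'\in\overline\Omega$ and $|\nu-\nu'|\le2\sqrt n\,\ell$, there is a ball $B$ of radius $\ell$ such that, for all $o\in B$,

$$\ell\le|o-\nu|\le K\ell,\qquad\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\ge\kappa|x-\nu|\quad\text{for }x\in[\nu,o], \tag{6.2}$$

and the same holds with $\nu'$ in place of $\nu$. Indeed, in a chart where $\Omega$ lies above a graph, one centres $B$ at $\nu+K'\ell e_n$ with $K'$ large. Away from the boundary any direction will do.

For a cube $Q$ of side $\ell$, let $\widehat Q$ be the concentric cube of side $(2K+4\sqrt n+3)\ell$.

*Step 1. An amplitude of small energy.* Let $y_\ell$ be the mollification of $y$ by a radial kernel supported in $B(0,\ell)$, and put $u=y-y_\ell$. Then $[u]\to0$. For smooth $y$ this follows from the symmetry of the kernel, and in general from density and the bound $[u]\le C\|\nabla y\|_{L^p(\mathbb R^n)}$.

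By Fubini's theorem and (6.1), there is a grid of closed cubes $Q$ of side $\ell$, whose vertex coordinates avoid the set $Z$ of Definition 2.3, such that

$$\sum_Q\ell^{\,n-p}\|u\|^p_{L^\infty(\partial Q)}\le C[u]^p\to0.$$

We also have $\ell^{n-p}(\operatorname{osc}_{\widehat Q}y_\ell)^p\le C\int_{2\widehat Q}|\nabla y|^p\,dx$. Hence the union $U$ of the cubes $2\widehat Q$ with $\operatorname{osc}_{\widehat Q}y_\ell>\varepsilon$ has measure at most $C\varepsilon^{-p}\ell^p$, and

$$\sum_Q\ell^{\,n-p}\big(\operatorname{osc}_{\widehat Q}y_\ell-\varepsilon\big)_+^p\le C\int_U|\nabla y|^p\,dx\to0.$$

Take cut-off functions $0\le\chi_Q\le1$ equal to $1$ on $\widehat Q$, supported in $2\widehat Q$, with $|\nabla\chi_Q|\le C/\ell$. Put

$$a=|u|+\sum_Q\Big(\|u\|_{L^\infty(\partial Q)}+\big(\operatorname{osc}_{\widehat Q}y_\ell-\varepsilon\big)_+\Big)\chi_Q .$$

Then $[a]\to0$ by bounded overlap. Let $M_Q^+$ and $M_Q^-$ be the essential supremum and infimum of $y$ on $\partial Q$. By construction,

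$$y+a\ge M_Q^+-\varepsilon,\qquad y-a\le M_Q^-+\varepsilon\qquad\text{a.e. in }\widehat Q. \tag{6.3}$$

*Step 2. Nodes.* Let $\mathcal Q$ be the family of grid cubes that meet $\Omega$. For each $Q\in\mathcal Q$ choose two *interior nodes* $\nu_Q^\pm\in Q\cap\Omega$.

If $\mathcal H^{n-1}(Q\cap\partial\Omega)>0$, we also choose two *boundary nodes* $b_Q^\pm$. Put

$$t_Q=\min\Big\{M_Q^+,\ \operatorname*{ess\,sup}_{Q\cap\partial\Omega}y\Big\}-\varepsilon.$$

In a boundary chart, $y$ is absolutely continuous on almost every vertical line and attains its trace along it. So there are a chart with inward vertical direction $e$, a set $F_Q\subset Q\cap\partial\Omega$ of positive measure in that chart, and $r_Q>0$ such that

$$y>t_Q\quad\text{a.e. in }F_Q+(0,r_Q)e\subset\Omega. \tag{6.4}$$

Let $b_Q^+\in F_Q$ be a density point of $F_Q$ in $\partial\Omega$. Choose $b_Q^-$ in the same way for $-y$. We take all nodes distinct, and set

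$$\rho(x)=\min\{\ell,\operatorname{dist}(x,\text{the set of nodes})\}.$$

*Step 3. Two separated networks.* We link $\nu_Q^+$ to $\nu_{Q'}^+$ whenever $Q,Q'\in\mathcal Q$ touch, and $\nu_Q^+$ to $b_Q^+$ whenever the latter exists. We do the same for the minus nodes. A link between $\nu$ and $\nu'$ is a path $[\nu,o]\cup[o,\nu']$ with $o\in B$ as in (6.2). The $\ell$-neighbourhood of a link that ends at a node of $Q$ lies in $\widehat Q$.

We choose the points $o$ one at a time. Only a bounded number of earlier segments $\Sigma$ come within distance $\ell$ of the convex hull of $B\cup\{\nu,\nu'\}$. For each of them take an affine $2$-plane containing $\Sigma$ and $\nu$, and one containing $\Sigma$ and $\nu'$. Since $n\ge3$, for small $c$ the $c\ell$-neighbourhoods of these planes cover at most half of $B$. Choose $o$ outside them, and such that the new link contains no nodes other than its ends.

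If $\Pi$ is the chosen plane through $\Sigma$ and $\nu$, then for $x\in[\nu,o]$

$$\operatorname{dist}(x,\Sigma)\ge\operatorname{dist}(x,\Pi)=\frac{|x-\nu|}{|o-\nu|}\operatorname{dist}(o,\Pi)\ge\frac cK\rho(x).$$

The same holds on $[o,\nu']$. After decreasing $c$, we thus have $|x-x'|\ge c\rho(x)$ whenever $x$ lies on a link and $x'$ on an earlier one. Since $\rho$ is $1$-Lipschitz and we may assume $c\le1$, also $|x-x'|\ge c\rho(x')/2$.

Let $\Gamma^\pm$ be the unions of the links of each sign. They are disjoint, because a common point would be a node. Put

$$d^\pm=\operatorname{dist}(\cdot,\Gamma^\pm),\qquad R^\pm=\min\{\ell,\ d^\mp,\ \operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)\}.$$

The preceding estimates and (6.2) give

$$R^\pm\ge c\rho\quad\text{on }\Gamma^\pm. \tag{6.5}$$

*Step 4. The perturbation.* Define $\tau^\pm=\min\{1,(2-4d^\pm/R^\pm)_+\}$ where $R^\pm>0$, and $\tau^\pm=0$ elsewhere. Where $\tau^\pm>0$ we have $d^\pm<R^\pm/2\le d^\mp/2$. Hence $\tau^+\tau^-=0$.

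Applying (6.5) at a nearest point of $\Gamma^\pm$, and using that $\rho$ and $R^\pm$ are $1$-Lipschitz, we get $\rho\le CR^\pm$ on $\{\tau^\pm>0\}$. So $\tau^\pm$ are locally Lipschitz away from the nodes, vanish outside $\Omega$, and satisfy $|\nabla\tau^\pm|\le C/\rho$.

Since $p<n$, Hardy's inequality gives, for each node $\nu$,

$$\int_{B(\nu,\ell)}\frac{a^p}{|x-\nu|^p}\,dx\le C\int_{B(\nu,2\ell)}\big(|\nabla a|^p+\ell^{-p}a^p\big)\,dx.$$

These balls have bounded overlap, so $\|a/\rho\|_{L^p}\le C[a]$. Finite sets are removable for Sobolev functions. Therefore

$$v=y+(\tau^+-\tau^-)a\in\Xi,\qquad\|v-y\|_Y\le C[a]\to0.$$

*Step 5. Anchored sets.* Let $Q_0$ be a grid cube with $\widehat Q_0\subset\Omega$, and let $y_{Q_0}$ be the mean of $y$ over $Q_0$. We claim that there are anchored sets $W^\pm_{Q_0}$, each containing a ball of radius $c\ell$ inside $\widehat Q_0$, such that

$$v\ge y_{Q_0}-2\varepsilon\ \text{ on }W^+_{Q_0},\qquad v\le y_{Q_0}+2\varepsilon\ \text{ on }W^-_{Q_0}. \tag{6.6}$$

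By symmetry it suffices to construct $W_{Q_0}^+$. Put $t=y_{Q_0}-\varepsilon$. By (2.1), $M_{Q_0}^+>t$. Let $P$ be the union of the cubes that can be reached from $Q_0$ by a chain of touching cubes $Q\in\mathcal Q$ with $M_Q^+>t$.

Each point of $\partial P\cap\Omega$ lies on the boundary of a cube of $\mathcal Q$ that touches $P$ but is not part of it. Hence $y\le t$ a.e. on $\partial P\cap\Omega$. Since $y>t$ on a subset of $Q_0$ of positive measure, (2.1) forces $\operatorname{ess\,sup}_{Q\cap\partial\Omega}y>t$ for some cube $Q$ of $P$. Then $t_Q>t-\varepsilon$.

The chain gives a path $\gamma\subset\Gamma^+$ from $\nu^+_{Q_0}$ to $b=b_Q^+$, with $\gamma\setminus\{b\}\subset\Omega$. The set

$$V=\bigcup_{x\in\gamma\setminus\{b\}}B\big(x,R^+(x)/5\big)\subset\Omega$$

is open and connected, and $\tau^+=1$ on it. By (6.3), $v>t-\varepsilon$ a.e. in $V$. The first segment of $\gamma$ has length at least $\ell$, and only a bounded number of nodes lie within distance $\ell$ of it. So it contains a point with $\rho\ge c\ell$, and (6.5) provides the required ball in $V\cap\widehat Q_0$.

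Since $b\notin\Gamma^-$, we have $\tau^-=0$, and hence $v\ge y$, near $b$. By (6.4), for small $r$ we have $v>t-\varepsilon$ a.e. in

$$V'=(F_Q\cap B(b,r))+(0,r)e.$$

The set $\Omega\setminus V'$ has density zero at $b$. By (6.5), $V$ contains the balls $B(x,c|x-b|)$ for $x$ near $b$ on the last segment of $\gamma$. Hence $|V\cap V'|>0$.

Let $f\in W_0^{1,p}(\Omega)$ take only the values $0$ and $1$ on $V\cup V'$. Absolute continuity on vertical lines gives $f=0$ on $V'$. On the connected open set $V$ the function $f$ is constant, so it vanishes there too. Thus $W^+_{Q_0}=V\cup V'$ is anchored, and the claim is proved.

*Step 6. Conclusion.* Lemma 5.4 gives $z\in\mathcal P$ that satisfies all the constraints (6.6) and has $|\nabla z|\le|\nabla v|$. If $\widehat Q\subset\Omega$, each of the functions $(y_Q-2\varepsilon-z)_+$ and $(z-y_Q-2\varepsilon)_+$ vanishes on a ball of radius $c\ell$ in $\widehat Q$. The Poincaré inequality, applied to these functions and to $y-y_Q$, yields

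$$\int_Q\big(|z-y|-2\varepsilon\big)_+^p\,dx\le C\ell^p\int_{\widehat Q}\big(|\nabla v|^p+|\nabla y|^p\big)\,dx.$$

So $(|z-y|-2\varepsilon)_+\to0$ in $L^p_{\rm loc}(\Omega)$. Taking $\varepsilon=1/k$ and $\ell$ sufficiently small, we obtain $v_k\to y$ in $Y$ and $z_k\in\mathcal P$ with $z_k\to y$ in $L^p_{\rm loc}(\Omega)$. By (5.3), $z_k\to y$ in $Y$. ∎

## 7. SCALARIZATION AND THE MAIN THEOREM

It remains to pass from strictly efficient solutions to weighted sums. We do this by penalizing the constraint $I(z)\le I(y)$.

**Lemma 7.1.** *Let $y\in\mathrm{Str}$. There are $y_\varepsilon\in\mathrm{WS}$ such that $y_\varepsilon\rightharpoonup y$ in $Y$ and $I(y_\varepsilon)\to I(y)$ in $L^p(\Omega)$ as $\varepsilon\to0$. Each $y_\varepsilon$ also minimizes $\int_\Omega\sigma_\varepsilon I(z)^p\,dx$ over $\Xi$, for a measurable weight with $1\le\sigma_\varepsilon\le1+\varepsilon^{-1}$. If $N$ is strictly convex, then $y_\varepsilon\to y$ in $Y$.*

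*Proof.* Put $\zeta=I(y)$. Let $y_\varepsilon$ minimize over $\Xi$ the convex, continuous and coercive functional

$$J_\varepsilon(z)=\int_\Omega\Big(I(z)^p+\varepsilon^{-1}\big(I(z)-\zeta\big)_+^p\Big)dx,$$

and put $\zeta_\varepsilon=I(y_\varepsilon)$. For $z\in\Xi$ and $0<s<1$ we have $I(y_\varepsilon+s(z-y_\varepsilon))\le\zeta_\varepsilon+s(I(z)-\zeta_\varepsilon)$. The integrand is nondecreasing in $I$. Differentiation at $s=0$ therefore gives

$$\int_\Omega\lambda_\varepsilon\big(I(z)-\zeta_\varepsilon\big)dx\ge0,\qquad\lambda_\varepsilon=\zeta_\varepsilon^{p-1}+\varepsilon^{-1}(\zeta_\varepsilon-\zeta)_+^{p-1}. \tag{7.1}$$

This inequality remains true with the weight $\lambda_\varepsilon+\mathbf 1_{\{\zeta_\varepsilon=0\}}\in\Lambda^\sharp$. So $y_\varepsilon\in\mathrm{WS}$. We can write $\lambda_\varepsilon=\sigma_\varepsilon\zeta_\varepsilon^{p-1}$ with $1\le\sigma_\varepsilon\le1+\varepsilon^{-1}$. Then (7.1) and the convexity of $t\mapsto t^p$ give $\int_\Omega\sigma_\varepsilon(I(z)^p-\zeta_\varepsilon^p)\,dx\ge0$.

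From $J_\varepsilon(y_\varepsilon)\le J_\varepsilon(y)$ we get $\|\zeta_\varepsilon\|_{L^p}\le\|\zeta\|_{L^p}$ and $(\zeta_\varepsilon-\zeta)_+\to0$ in $L^p$. By Lemma 3.1, every weak cluster point $(z,\zeta')$ of $(y_\varepsilon,\zeta_\varepsilon)$ satisfies $I(z)\le\zeta'\le\zeta$. Strict efficiency gives $z=y$ and $\zeta'=\zeta$. Together with the norm bound, this yields $\zeta_\varepsilon\to\zeta$ in $L^p$.

If $N$ is strictly convex, the space $L^p(\Omega;(\mathbb R^{m\times n},N))$ is uniformly convex [9]. Weak convergence and convergence of norms then give $\nabla y_\varepsilon\to\nabla y$. ∎

**Theorem 7.2.** *Assume (A1), (A2) and one of the following:*

(a) *$1<p\le n-1$ and $m\ge1$; in this case put $\mathcal K=\mathcal C$;*

(b) *$p>n-1$, $p\ge2$ and $m=1$; in this case put $\mathcal K=\mathcal M$.*

*Then:*

(i) *The norm closure of $\mathrm{Eff}$ is $\mathcal K$, and so is the set of weak limits of sequences in $\mathrm{Eff}$. In particular, these sets do not depend on $N$.*

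(ii) *The strictly efficient solutions form a dense $G_\delta$ subset of $\mathcal K$.*

(iii) *An element $y\in\Xi$ is the weak limit of a sequence $y_k\in\mathrm{WS}$ if and only if $y\in\mathcal K$. The sequence can be chosen so that $I(y_k)\to I(y)$ in $L^p(\Omega)$ and each $y_k$ minimizes $\int_\Omega\sigma_kI(z)^p\,dx$ over $\Xi$ for some $\sigma_k\in L^\infty(\Omega)$, $\sigma_k\ge1$. If $N$ is strictly convex, it can in addition be chosen to converge in norm.*

(iv) *In case (b) with $p\ge n$, $\mathcal K$ is the set of Lebesgue monotone elements of $\Xi$.*

*Proof.* In case (a), $\mathcal K$ is closed and convex, it contains $\mathrm{Eff}$ by Lemma 3.5, and (ii) is Corollary 4.3.

In case (b), $\mathcal K$ is sequentially weakly closed and contains $\mathrm{Eff}$, by Lemmas 3.5 and 6.1. Either $p\ge n$, or $n\ge3$ and $n-1<p<n$. Lemmas 6.2 and 6.4 thus give $\mathcal K=\overline{\mathcal P}$ and (iv). Then (ii) is Theorem 5.5.

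In both cases (i) follows, and so does the necessity in (iii), because $\mathrm{Str}\cup\mathrm{WS}\subset\mathrm{Eff}$. For the rest of (iii), approximate $y\in\mathcal K$ in norm by elements of $\mathrm{Str}$, apply Lemma 7.1 to each of them, and take a diagonal sequence. ∎

**Remark 7.3.** The bound $p\le n-1$ in (a) is sharp for every $m$ and every nonconstant trace. Indeed, let $p>n-1$, and choose a unit vector $e$ such that $e\cdot g$ is not constant on $\partial\Omega$. By Lemmas 3.5 and 6.1, $e\cdot y$ is essentially monotone for every weak limit $y$ of efficient solutions. But gluing with a cut-off function produces elements $y\in\mathcal C$ for which $e\cdot y$ is smooth near some point and has a strict local maximum there.

**Remark 7.4.** The efficient set need not be closed even for $p\ge n$. Let $m=1$, let $N$ be the Euclidean norm, and let $0\in\Omega$. The function $y=g=x_1+|x_2|$ is Lebesgue monotone. For small $r>0$ it is dominated by $\max\{y,\ x_1+(r-|x|)/4\}$, since $5/4<\sqrt2$.

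## 8. APPLICATION AND FINAL REMARKS

We apply Theorem 7.2 to the control object

$$\operatorname{div}\big(\sigma|\nabla y|^{p-2}\nabla y\big)=0\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega, \tag{8.1}$$

where the control $\sigma\in C^\infty(\overline\Omega)$ is positive and $|\cdot|$ is the Euclidean norm. Denote the weak solution by $y_\sigma$.

**Corollary 8.1.** *Assume (A1). The closure of $\{y_\sigma\}$ in the norm of $W^{1,p}(\Omega;\mathbb R^m)$ equals $\mathcal C$ if $1<p\le n-1$. It equals $\mathcal M$ if $m=1$, $p>n-1$ and $p\ge2$. The same holds for the equation $\sum_i\partial_i(\sigma|\partial_iy|^{p-2}\partial_iy)=0$.*

*Proof.* The two equations characterize the minimizers of $\int_\Omega\sigma I(z)^p\,dx$ for the strictly convex norms $N_2$ and $N_p$. These minimizers are efficient, so they lie in $\mathcal K$. By Theorem 7.2(iii), the solutions with bounded measurable $\sigma\ge1$ are dense in $\mathcal K$.

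Given such a $\sigma$, take smooth $\sigma_j\to\sigma$ a.e. with $1\le\sigma_j\le\|\sigma\|_{L^\infty}$. Let $A$ be the derivative of $N^p/p$. The weak formulations give

$$\int_\Omega\sigma_j\big(A(\nabla y_{\sigma_j})-A(\nabla y_\sigma)\big)\cdot\nabla(y_{\sigma_j}-y_\sigma)\,dx=\int_\Omega(\sigma-\sigma_j)A(\nabla y_\sigma)\cdot\nabla(y_{\sigma_j}-y_\sigma)\,dx\to0.$$

The standard monotonicity inequalities for $A$ yield $y_{\sigma_j}\to y_\sigma$ in norm. ∎

For $p=2$ and $m=1$ this identifies the approximately realizable electric potentials with given boundary values. In the plane they are exactly the Lebesgue monotone functions. For $n\ge3$ they are all the functions that lie between the essential bounds of their trace.

Since $m$ is arbitrary in case (a), one conductivity can serve any finite family of boundary data at once. For $p=2$ and $m=1$, let $P_\sigma:H^{1/2}(\partial\Omega)\to H^1(\Omega)$ be the solution operator of (8.1).

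**Corollary 8.2.** *Let $\Omega$ be as in (A1), with $n\ge3$. A bounded linear operator $R:H^{1/2}(\partial\Omega)\to H^1(\Omega)$ lies in the closure of $\{P_\sigma\}$ in the strong operator topology if and only if $(R\varphi)|_{\partial\Omega}=\varphi$ for all $\varphi$, $R1=1$, and $R\varphi\ge0$ whenever $\varphi\ge0$.*

*Proof.* Each $P_\sigma$ has these three properties, and they pass to limits. Conversely, let $R$ have them, and let $\varphi=(\varphi_1,\dots,\varphi_m)$ be given. Every affine inequality satisfied by $\varphi$ on $\partial\Omega$ is satisfied by $y=(R\varphi_1,\dots,R\varphi_m)$ in $\Omega$. Hence $y$ belongs to the set $\mathcal C$ defined by these boundary data. For $p=2$ the system (8.1) decouples, and Corollary 8.1 gives a single $\sigma$ for which all the norms $\|P_\sigma\varphi_i-R\varphi_i\|_{H^1}$ are as small as we wish. ∎

An $L^2$ version of Corollary 8.2 is to be expected from [7]. Convergence in $H^1$ also controls the gradients, and hence the Jacobians, in measure. This may be compared with Capdeboscq's theorem [8] that in three dimensions no choice of boundary data ensures a positive Jacobian for all conductivities.

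Several cases are not covered by our results. For $n=2$ and $1<p<2$, and for $m\ge2$ and $p>n-1$, we have only the necessary conditions of Lemmas 3.5 and 6.1. For norms that are not strictly convex, such as $\sum_i|\partial_iy|$, we obtain norm density of the efficient solutions, but for weighted-sum solutions only weak convergence together with norm convergence of the objective values. Finally, additional state constraints can obstruct the networks used in Sections 4 and 6, and we do not determine the closure in their presence.
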